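\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of RIC Bounds for Recovering Sparse Solutions\\
by $\ell_q$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsia and Sheu proved, with computer assistance, that $\ell_q$
minimization recovers $k$-sparse vectors when the Restricted Isometry
Constant (RIC) satisfies $\delta_{2k}\le 1/2$ and $q\in(0,0.9181]$.
We give a self-contained proof of about one page. It covers the larger
range $\delta_{2k}<1/\sqrt2$, $q\in(0,1]$, which is known from the work
of Cai and Zhang and of Song and Xia. The earlier proofs decompose the
tail of a null vector into many sparse pieces. Here the tail is replaced
by a single sparse sign vector, and the definition of the RIC is applied
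to just two vectors.
\end{abstract}

\section{Introduction}

Let $\Phi$ be a real $m\times n$ matrix and let $b\neq0$ lie in its
range. Compressed sensing asks for a solution of $\Phi x=b$ with as few
nonzero entries as possible,
\begin{equation}
x^*\in\arg\min\{\|x\|_0\mid \Phi x=b,\ x\in\mathbb{R}^n\}, \label{sp}
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. A much studied
substitute for this combinatorial problem is
\begin{equation}
x^{(q)}\in\arg\min\{\|x\|_q\mid \Phi x=b,\ x\in\mathbb{R}^n\},
\qquad q\in(0,1], \label{lq}
\end{equation}
where $\|x\|_q^q=\sum_i|x_i|^q$. Conditions under which the two problems
agree are usually expressed through the following quantity of Cand\`es
and Tao \cite{CT05}.

\begin{defi}\label{def:ric}
Call $x$ $s$-sparse if $\|x\|_0\le s$. The RIC $\delta_s$ of $\Phi$ is
the least $\delta\ge0$ for which every $s$-sparse $x$ obeys
\[
(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2 .
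\]
\end{defi}

Throughout, $T_0$ is the support of $x^*$ and $k=|T_0|\ge1$. For an index
set $T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes on the
complement $T^c$. Our subject is the following theorem, which sharpened
results of Foucart and Lai \cite{FL09} and of Lai and Liu \cite{LL11}.

\begin{theorem}[Hsia and Sheu \cite{HS13}]\label{thm:HS}
If $\delta_{2k}\le1/2$ and $q\in(0,0.9181]$, then every minimizer of
\eqref{lq} equals $x^*$. The same holds if $\delta_{2k}\le0.4931$ and
$q\in(0,1)$.
\end{theorem}

The proof in \cite{HS13} cuts a null vector of $\Phi$ into blocks of
length $k$, estimates the blocks by a reverse Cauchy--Schwarz inequality
for quasi-norms, and checks the resulting inequality in two variables by
computer.

Stronger results are known. For $q=1$, Cai and Zhang obtained the
condition $\delta_{2k}\le1/2$ in \cite{CZ13} and then
$\delta_{2k}<1/\sqrt2$ in \cite{CZ14}. Song and Xia \cite{SX13} carried
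the latter proof over to $q\in(0,1)$. One can also pass from $q=1$ to
$q<1$ by a theorem of Gribonval and Nielsen \cite{GN07}. These are the
simplest routes to Theorem \ref{thm:HS} that we know in the literature.
They rest on a lemma, proved in \cite{CZ14} by induction on the size of
the support, which writes each $z$ with $\|z\|_\infty\le1$ and
$\|z\|_1\le k$ as a convex combination of $k$-sparse vectors obeying the
same bounds. A quadratic identity then averages the RIC estimates over
this combination. Xu and Xu \cite{XX13} found the decomposition
independently. They used it for a short proof of an $\ell_1$ recovery
criterion that contains the strict condition $\delta_{2k}<1/2$. The
decomposition is still the tool used for sharp bounds, for instance in
\cite{RV16,Z26}, while the elementary textbook argument stops at
$\delta_{2k}<1/3$ \cite{FR13,BSS26}.

We show that no decomposition is needed. The tail of a null vector $h$,
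that is, the part outside the set $S$ of its $k$ largest entries, has to
be tested against only one vector, $w=\Phi^T\Phi h_S$. We therefore sort
the entries of $w$ rather than those of the tail. Section 2 gives the
elementary inequality that results, and Section 3 deduces recovery for
$\delta_{2k}<1/\sqrt2$ and all $q\in(0,1]$. The bound is due to
\cite{CZ14,SX13}, and our contribution is the shorter proof. None of the
cited results is used in it.

\section{A Key Inequality}

The next lemma is a standard fact: the sum of the $k$ largest absolute
entries is the norm dual to $\max\{\|z\|_\infty,\|z\|_1/k\}$ (see
\cite[Chapter IV]{B97}). It is the dual counterpart of the decomposition
in \cite{CZ14,XX13}, and it has a direct proof.

\begin{lemma}\label{lem:key}
Let $J$ be a finite set, and let $w,z\in\mathbb{R}^J$ with
$\|z\|_\infty\le1$ and $\|z\|_1\le k$. Then some $k$-sparse
$u\in\{0,1,-1\}^J$ satisfies
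\[
\langle w,u\rangle\le\langle w,z\rangle .
\]
\end{lemma}

\begin{proof}
If $|J|\le k$, take $u=-\operatorname{sign}(w)$. Otherwise let $L$ index
$k$ largest values of $|w_i|$, and let $\lambda$ be the least of these
values. Put $u_i=-\operatorname{sign}(w_i)$ on $L$ and $u_i=0$ elsewhere.
Since $|w_i|-\lambda$ is nonnegative on $L$ and nonpositive off $L$,
\[
-\langle w,z\rangle
\le\lambda\|z\|_1+\sum_{i\in J}(|w_i|-\lambda)|z_i|
\le\lambda k+\sum_{i\in L}(|w_i|-\lambda)
=-\langle w,u\rangle. \qedhere
\]
\end{proof}

\section{Main Results}

Since $1/2<1/\sqrt2$, the following theorem contains both parts of
Theorem \ref{thm:HS}.

\begin{theorem}\label{thm:main}
If $\delta_{2k}<1/\sqrt2$ and $q\in(0,1]$, then $x^*$ is the unique
minimizer of \eqref{lq}.
\end{theorem}

\begin{proof}
Write $\delta=\delta_{2k}$. Suppose to the contrary that some $h\ne0$
satisfies $\Phi h=0$ and $\|x^*+h\|_q\le\|x^*\|_q$. From
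$|s+t|^q\le|s|^q+|t|^q$ we get
\[
\|x^*\|_q^q\ge\|x^*+h\|_q^q\ge
\|x^*\|_q^q-\|h_{T_0}\|_q^q+\|h_{T_0^c}\|_q^q ,
\]
so $\|h_{T_0^c}\|_q\le\|h_{T_0}\|_q$. Let $S$ index $k$ largest values of
$|h_i|$. Then, all the more, $\|h_{S^c}\|_q\le\|h_S\|_q$.

This inequality and $\Phi h=0$ are all that we use below, so we may
rescale $h$ to have $\|h_S\|_2^2=k$. The least $|h_i|$ on $S$ is then at
most $1$, whence $\|h_{S^c}\|_\infty\le1$. Together with H\"older's
inequality, this gives
\begin{equation}
\|h_{S^c}\|_1\le\|h_{S^c}\|_q^q\le\|h_S\|_q^q
\le k^{1-q/2}\|h_S\|_2^q=k. \label{tail}
\end{equation}

Apply Lemma \ref{lem:key} on $J=S^c$, taking for $w$ and $z$ the
restrictions of $\Phi^T\Phi h_S$ and $h$. Extend the resulting $u$ by
zero on $S$, and put $v=h_S+u$. Then
\begin{equation}
\langle\Phi h_S,\Phi v\rangle\le
\langle\Phi h_S,\Phi(h_S+h_{S^c})\rangle=0. \label{obtuse}
\end{equation}

Finally put $a=\sqrt2\,h_S$, so that $\langle a,v\rangle=\sqrt2\,k$ and
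$\|v\|_2^2\le 2k=\|a\|_2^2$. The two vectors $a\pm v$ are $2k$-sparse.
By \eqref{obtuse} and Definition \ref{def:ric},
\begin{align}
0\ge4\langle\Phi a,\Phi v\rangle
&=\|\Phi(a+v)\|_2^2-\|\Phi(a-v)\|_2^2\nonumber\\
&\ge(1-\delta)\|a+v\|_2^2-(1+\delta)\|a-v\|_2^2\nonumber\\
&=4\langle a,v\rangle-2\delta\left(\|a\|_2^2+\|v\|_2^2\right).
\label{polar}
\end{align}
The last expression is at least $8k(1/\sqrt2-\delta)>0$, a contradiction.
\end{proof}

\begin{remark}
The proof explains the constant. The vectors $h_S$ and $v$ are supported
on a common set of at most $2k$ coordinates and make an angle of at most
$\pi/4$, yet their images have a nonpositive inner product. This forces
$\delta_{2k}\ge\cos(\pi/4)$. By the examples of Davies and Gribonval
\cite{DG09} for $q=1$, the constant $1/\sqrt2$ in Theorem \ref{thm:main}
cannot be replaced by a larger absolute constant.
\end{remark}

\begin{remark}
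The first paragraph of the proof is the usual null space argument
\cite{GN03}, and \eqref{tail} is a form of the comparison between
$\ell_q$ and $\ell_1$ in \cite{GN07}. Testing $\Phi h=0$ against
$\Phi h_S$ is done in \cite{FR13,XX13}, and polarizing the RIC
inequalities goes back to \cite{CT05}. Up to a common factor, $a\pm v$
have the same form as the vectors that Cai and Zhang \cite{CZ14} attach
to each piece of their decomposition. The step that we have not seen in
earlier proofs is \eqref{obtuse}, where one $u$ is read off from
$\Phi^T\Phi h_S$. It removes both the construction of the pieces and the
averaging over them.
\end{remark}

The earlier theorems that \cite{HS13} set out to strengthen also bound
the error for vectors that are not sparse. A change of scale in the proof
above gives such a bound on the whole range. For $q=1$, error bounds
under the same hypothesis appear in \cite{CZ14,RV16}.

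\begin{theorem}\label{thm:stable}
Let $\delta=\delta_{2k}<1/\sqrt2$ and $q\in(0,1]$, and put
$\rho=\delta/\sqrt{1-\delta^2}<1$. If $\Phi x=b$ and $|T|\le k$, then
every minimizer $x^{(q)}$ of \eqref{lq} satisfies
\[
\|x-x^{(q)}\|_q^q\le\frac{2(1+\rho)}{1-\rho}\,\|x-x_T\|_q^q .
\]
\end{theorem}

\begin{proof}
Let $h\ne0$ satisfy $\Phi h=0$. Choose $S$ and normalize $\|h_S\|_2^2=k$
as before, so that again $\|h_{S^c}\|_\infty\le1$,
$\|h_{S^c}\|_1\le\|h_{S^c}\|_q^q$ and $\|h_S\|_q^q\le k$. Put
$M=\max\{1,\|h_{S^c}\|_q^q/k\}$. Lemma \ref{lem:key} applies with the
same $w$ and with $z=h_{S^c}/M$, and it gives \eqref{obtuse} for
$v=h_S+Mu$. With $a=\sqrt{1+M^2}\,h_S$, the computation \eqref{polar}
yields
\[
0\ge4k\sqrt{1+M^2}-4\delta k(1+M^2),
\]
and hence $\rho M\ge1$. In particular $M>1$, so
$\|h_S\|_q^q\le k\le\rho Mk=\rho\|h_{S^c}\|_q^q$. By homogeneity and the
choice of $S$,
\begin{equation}
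\|h_T\|_q^q\le\rho\|h_{T^c}\|_q^q\qquad\text{whenever }\Phi h=0.
\label{nsp}
\end{equation}

The rest is the standard deduction (see \cite[Chapter 4]{FR13}). For
$h=x^{(q)}-x$, minimality gives
\[
\|x_T\|_q^q+\|x_{T^c}\|_q^q\ge\|x+h\|_q^q\ge
\|x_T\|_q^q-\|h_T\|_q^q+\|h_{T^c}\|_q^q-\|x_{T^c}\|_q^q .
\]
With \eqref{nsp}, this shows
$(1-\rho)\|h_{T^c}\|_q^q\le2\|x_{T^c}\|_q^q$. Since \eqref{nsp} also
gives $\|h\|_q^q\le(1+\rho)\|h_{T^c}\|_q^q$, the bound follows.
\end{proof}

\section{Conclusion}

The theorem of Hsia and Sheu follows from one sorting inequality and one
polarization identity. The argument needs no block or convex
decomposition, no induction, no calculus and no numerical verification.
It treats all $q\in(0,1]$ at once and reaches the Cai--Zhang bound
$\delta_{2k}<1/\sqrt2$. In particular, it also covers the value
$(77-\sqrt{1337})/82$ asked about at the end of \cite{HS13}.

\end{document}
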